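# A Short Proof That LogLog with a Secret Hash Is Differentially Private on Large Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi, Dachman-Soled, Kulkarni and Yerukhimovich proved that the LogLog algorithm needs no added noise to be differentially private. With $K$ counters and a secret random hash function, it is $(\epsilon,\mathsf{negl}(\lambda))$-private on inputs with at least $8K\lambda\max(1/\epsilon,1)$ distinct elements. We derive this theorem from one inequality, proved by double counting. A single application of the inequality bounds the privacy loss, and iterating it bounds the failure probability. The proof never computes the distribution of a counter and uses no concentration bound or coupon-collector estimate.

Under the same hypotheses, we obtain failure probability $e^{-2K\lambda}$, even when all counters are released. The argument also applies to any order- and duplicate-invariant sketch with a secret random hash in which at most $K$ items are individually needed to produce the state.

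**Keywords:** differential privacy, sketching algorithms, cardinality estimation

## 1 Introduction

Organizations routinely count distinct users with small hash-based summaries such as the LogLog sketch [8]. These summaries are randomized for the sake of efficiency, and it is natural to ask whether the same randomness protects the users. We study the following setting:

> *A trusted curator sketches a large data set with a random hash function, keeps the function secret, and publishes the result once, without noise.*

Choi, Dachman-Soled, Kulkarni and Yerukhimovich [4, Theorem 4.2] showed that LogLog is differentially private (DP) in this setting. That theorem is our subject. Their public-hash and multi-party protocols, which add Laplace noise, are not considered here.

**Two tasks in earlier proofs.** Both the original proof and the more general one of Dickens, Thaler and Ting [7] carry out two separate tasks.

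1. *Comparing probabilities.* One shows that a typical state of the sketch is about as likely with $n$ items as with $n+1$.
2. *Excluding bad states.* One shows that the remaining states are rare, by studying how hash values fill the buckets.

**Our approach.** The first task, if one factor is kept in the result, also settles the second. Let $p_n(s)$ be the probability that $n$ distinct items produce state $s$, and let $q(s)$ be the probability that a fresh item leaves $s$ unchanged. A symmetry argument shows that

$$p_{n+1}(s)\approx q(s)\,p_n(s)$$

for every $s$, with relative error at most $K/(n+1)$. If $q(s)$ is close to 1, this is the comparison that privacy requires. Otherwise, it says that the probability of $s$ shrinks geometrically as items arrive.

### 1.1 Our Contribution

**A short proof.** We prove the theorem of [4] in full, for every $\epsilon>0$, every hash length and both directions of the privacy inequality. The proof consists of Lemma 4.2 and a two-case argument, and relies on no outside result.

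**A smaller failure probability.** With a secret random hash, the proof gives $(\epsilon,\delta)$-DP, for $0<\delta<1$, as soon as the number $n$ of distinct elements satisfies

$$n\ \ge\ K+1+\frac{2\,(K+\ln(1/\delta))}{\epsilon}.\tag{1}$$

Here $K$ and $\ln(1/\delta)$ are added, whereas the bounds for these counters in [4, 7] multiply them. Take $K=4096$, $\epsilon=1$ and $\delta=2^{-128}$. The analysis in [4] asks for about $3.2$ million elements, Theorem 4.5 of [7] for about $630{,}000$, and (1) for $12{,}467$.

**Other sketches.** The proof uses so little about LogLog that it carries over to HyperLogLog, bottom-$k$ and bitmap sketches, with the same secrecy assumption and a corresponding lower bound on $n$.

### 1.2 Organization

Section 2 compares our argument with earlier ones, and Section 3 fixes notation. Section 4 contains the theorem and its complete proof. Section 5 treats other sketches, and Section 6 concludes.

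## 2 Background and Related Work

### 2.1 Privacy of Cardinality Estimators

**The original proof.** Choi et al. [4] compute the distribution of one counter and prove two ratio estimates for it. They pass to $K$ counters by conditioning on the assignment of items to buckets. They then define the bad event that some counter is low, and bound its probability by $2Ke^{-\lambda}$ using a Chernoff bound and a union bound.

**The closest work.** The simplest earlier proof we know is that of Dickens, Thaler and Ting [7]. They decompose the likelihood ratio according to the first item whose removal leaves the sketch unchanged (their Lemma 2.1). A combinatorial calculation turns the resulting sum into a conditional expectation (Lemma 2.2). This reduces privacy to the probability of reaching a state that is easily changed (Theorems 2.4 and 2.5). That probability is then bounded separately for each sketch. For the counters considered here, a coupon-collector argument gives $\delta\le K\exp(-(1-e^{-\epsilon})n/K)$ (Theorem 4.5).

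Several ideas below are theirs: the use of symmetry among items, the count of items whose removal changes the sketch, the quantity $q(s)$, and the division of states at $q(s)=e^{-\epsilon}$. Our Lemma 4.2 is essentially an inequality form of their two lemmas. We simplify their proof in two ways. A direct double count replaces the decomposition and its evaluation. The separate analysis of bad states disappears, because the same lemma already bounds their probability.

**Other related work.** Smith, Song and Thakurta [15] study a variant in which every item is hashed independently for each counter. Bojko, Grining and Klonowski [1] give non-asymptotic bounds for a single counter, and Liang et al. [13] treat min-hash. Desfontaines, Lochbihler and Basin [6] show that noiseless cardinality sketches are not private against an attacker who sees the sketch and knows the hash function.

### 2.2 Background on Random Sampling

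Bounding the chance that the last item matters by counting the items that matter is known as backwards analysis [14]. It also underlies the sampling lemma of Gärtner and Welzl [12]. Obtaining exponential decay by comparison with a smaller sample is familiar from computational geometry [3, 5]. Tail bounds of order $(k+\ln(1/\delta))/n$ are known for stable sample compression schemes of size $k$ [2, Theorem 15], and our estimate for bad states is of that type. We claim no novelty for these techniques, and we invoke none of these results.

## 3 Definitions and Preliminaries

**Differential privacy.** A data set is a finite multiset of records. Two data sets are *neighbors* if one is obtained from the other by adding one record [9]. Since the theorem assumes a large input, we state privacy at a given data set.

**Definition 3.1.** *A randomized algorithm $M$ is $(\epsilon,\delta)$-DP at $D$ if, for every neighbor $D'$ of $D$ and every set $A$ of outputs,*

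$$\Pr[M(D)\in A]\le e^\epsilon\Pr[M(D')\in A]+\delta,$$

*and the same holds with $D$ and $D'$ exchanged.*

Any fixed function of the output inherits this guarantee, as one sees by taking preimages of $A$.

**Secret hash.** As in [4], the hash function is a uniformly random function, independent of the data sets, to which the observer has no access. All probabilities are over this function.

## 4 The Single-party Setting

### 4.1 DP Without Noise

**LogLog algorithm.** For a bit string $y$, let $\rho(y)$ be one more than its number of leading zeros. Figure 1 gives the algorithm.

> **Parameters:** a power of two $K$, and a length $m$.
>
> 1. Draw a secret random function $h$ with values in $\{0,\dots,K-1\}\times\{0,1\}^m$, and set $c_0=\dots=c_{K-1}=0$.
> 2. For each record $x$, let $(j,y)=h(x)$ and set $c_j:=\max(c_j,\rho(y))$.
> 3. Return $\alpha K\,2^{(c_0+\dots+c_{K-1})/K}$, where $\alpha$ is a constant determined by $K$.

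**Fig. 1.** LogLog [8]. We call $(c_0,\dots,c_{K-1})$ the *state*.

**Differential privacy.** Part (b) below is the theorem of [4], with an explicit negligible function.

**Theorem 4.1.** *Let $\epsilon>0$ and $n_0=\lfloor K+2K/\epsilon\rfloor$, and let $D$ have $n$ distinct elements. With a secret random hash function, the final state of LogLog, and hence its output, is $(\epsilon,\delta)$-DP at $D$ in each of the following cases:*

*(a) $n>n_0$ and $\delta=e^{-\epsilon(n-1-n_0)/2}$;*

*(b) $n\ge 8K\lambda\max(1/\epsilon,1)$ for some $\lambda\ge1$, and $\delta=e^{-2K\lambda}$.*

Condition (1) is obtained by solving (a) for $n$.

Repeated records do not affect the state, and distinct records receive independent hash values. So the state of a data set with $i$ distinct elements is distributed as $S_i$ in the following experiment.

> **Experiment.** Draw independent uniform hash values $Z_1,Z_2,\dots$. Let $S_i$ be the state produced by $Z_1,\dots,Z_i$.

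Write $p_i(s)=\Pr[S_i=s]$. Let $q(s)$ be the probability that one uniform hash value leaves the state $s$ unchanged. Note that $q(s)$ does not depend on $i$.

**Lemma 4.2.** *For every $i\ge0$ and every state $s$,*

$$\Big(1-\frac{K}{i+1}\Big)\,p_{i+1}(s)\ \le\ q(s)\,p_i(s)\ \le\ p_{i+1}(s).$$

*Proof.* The middle term equals $\Pr[S_i=S_{i+1}=s]$, which gives the right inequality.

Call an index $t\le i+1$ *essential* if deleting $Z_t$ from $Z_1,\dots,Z_{i+1}$ changes the state. An essential index is the only one attaining the maximum in its bucket, so at most $K$ indices are essential. By symmetry, the probability that $S_{i+1}=s$ and $t$ is essential is the same for all $t$. Taking $t=i+1$ shows that it equals $p_{i+1}(s)-q(s)p_i(s)$. Summing over $t$ gives

$$(i+1)\big(p_{i+1}(s)-q(s)p_i(s)\big)\le K\,p_{i+1}(s),$$

which is the left inequality. □

*Proof of Theorem 4.1.* For $i\ge n_0$ we have $i+1-K>2K/\epsilon$, so $\frac{i+1}{i+1-K}\le1+\epsilon/2\le e^{\epsilon/2}$. The lemma therefore gives

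$$q(s)\,p_i(s)\ \le\ p_{i+1}(s)\ \le\ e^{\epsilon/2}\,q(s)\,p_i(s)\qquad(i\ge n_0).\tag{2}$$

Fix $\ell\ge n_0$ and a state $s$.

- If $q(s)\ge e^{-\epsilon}$, the left half of (2) gives $p_\ell(s)\le e^\epsilon p_{\ell+1}(s)$.
- If $q(s)<e^{-\epsilon}$, the right half gives $p_{i+1}(s)\le e^{-\epsilon/2}p_i(s)$ for all $i\ge n_0$. Hence $p_\ell(s)\le e^{-\epsilon(\ell-n_0)/2}\,p_{n_0}(s)$.

In both cases,

$$p_\ell(s)\le e^\epsilon p_{\ell+1}(s)+e^{-\epsilon(\ell-n_0)/2}\,p_{n_0}(s).$$

In the other direction, (2) and $q(s)\le1$ give $p_{\ell+1}(s)\le e^\epsilon p_\ell(s)$. Summing over $s\in A$, and using $\sum_s p_{n_0}(s)=1$, we get

$$\begin{aligned}\Pr[S_\ell\in A]&\le e^\epsilon\Pr[S_{\ell+1}\in A]+e^{-\epsilon(\ell-n_0)/2},\\ \Pr[S_{\ell+1}\in A]&\le e^\epsilon\Pr[S_\ell\in A].\end{aligned}$$

Now $D$ and a neighbor either have the same distinct elements, and so the same state, or have $\ell$ and $\ell+1$ distinct elements, in some order, with $\ell\ge n-1$. This proves (a).

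Under the hypothesis of (b), $n_0+1\le4K\max(1/\epsilon,1)\le n/2$. So (a) applies, with $\delta\le e^{-\epsilon n/4}\le e^{-2K\lambda}$. □

### 4.2 Quality of the Bound

When the whole state is released and $\epsilon$ is in the range below, the decay rate $e^{-\Theta(\epsilon n)}$ cannot be improved. This fact is not needed for Theorem 4.1, and we prove it in Appendix A.

**Proposition 4.3.** *Let $1/(K2^m)\le\epsilon\le1/8$. Suppose $D$ has $n$ distinct elements and omits some element of the universe. If the state of LogLog is $(\epsilon,\delta)$-DP at $D$, then $\delta\ge(\epsilon/2)\,e^{-6\epsilon n}$.*

## 5 Framework for Other Sketches

The proof above mentions buckets only once, to bound the number of essential indices. It therefore extends to the order-invariant sketches of [7], whose parameter $k_{max}$ we call the width.

**Definition 5.1.** *A* set sketch *over a finite hash range $H$ assigns a state $\sigma(T)$ to each $T\subseteq H$, in such a way that $\sigma(T\cup\{z\})$ is determined by $\sigma(T)$ and $z$. It has* width at most $k$ *if every $T$ contains at most $k$ elements $z$ with $\sigma(T\setminus\{z\})\ne\sigma(T)$. The state of a data set $D$ is $\sigma(h(D))$.*

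**Theorem 5.2.** *Consider a set sketch of width at most $k$, where $k\ge1$, computed with a secret random hash function. Its state satisfies Theorem 4.1 with $k$ in place of $K$.*

*Proof.* Put $S_i=\sigma(\{Z_1,\dots,Z_i\})$. This is symmetric in the $Z_t$, and $S_{i+1}$ is a fixed function of $S_i$ and $Z_{i+1}$. So $q(s)$ is well defined, and $\Pr[S_i=S_{i+1}=s]=q(s)p_i(s)$.

If an index $t$ is essential, then the value $Z_t$ occurs only once, and removing it from the set changes $\sigma$. Hence at most $k$ indices are essential. The proofs of Lemma 4.2 and Theorem 4.1 use nothing else. □

### 5.1 Example Instantiations

The following width bounds appear in [7]. Each now yields a bound on $\delta$ with no further analysis.

**HyperLogLog.** This estimator [10] is a function of the same $K$ counters as LogLog, so the width is at most $K$.

**Bottom-$k$.** The state consists of the $k$ smallest hash values. Deleting any other value has no effect, so the width is at most $k$.

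**Bitmap sketches.** In sketches such as probabilistic counting [11], each hash value switches on certain bits of a $b$-bit array. An essential value is the only one to switch on some bit, so the width is at most $b$.

## 6 Conclusion and Future Work

With a secret random hash and enough distinct elements, the privacy of LogLog follows from one fact: at most $K$ items are essential to its state. The inequality expressing this fact controls both the privacy loss and the failure probability.

Our analysis protects the entire state, while the algorithm publishes only a function of the sum of the counters. It would be interesting to know how far condition (1) can be relaxed when only that sum is released, and whether an equally short argument gives the answer.

## A Proof of Proposition 4.3

View a hash value as a string of $\log_2K+m$ bits, with the bucket number first. Choose the integer $r$ for which $\pi=2^{-r}$ lies in $(2\epsilon,4\epsilon]$. The assumptions on $\epsilon$ give $1\le r\le\log_2K+m$.

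Consider the event that no hash value begins with $r$ zeros. The state determines this event. If $r\le\log_2K$, it says that the first $K/2^r$ counters are zero. Otherwise, it says that $c_0\le r-\log_2K$.

With $i$ distinct elements, the event has probability $(1-\pi)^i$. Comparing $D$ with a neighbor that contains one new element gives

$$\delta\ \ge\ (1-\pi)^n\big(1-e^\epsilon(1-\pi)\big).$$

Since $\pi>2\epsilon$, the second factor is at least $1-e^{-\epsilon}\ge\epsilon/2$. Since $\pi\le1/2$, we have $1-\pi\ge4^{-\pi}$, so the first factor is at least $4^{-4\epsilon n}\ge e^{-6\epsilon n}$. □
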